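# Estimating Integral Imprecise Probability Metrics: A Vapnik–Chervonenkis Theory for Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral imprecise probability metrics (IIPMs) compare capacities through the Choquet integrals of a class of test functions. We determine which IIPMs can be estimated from independent imprecise observations. For random sets, 2-monotone capacities, lower probabilities and general capacities, we give a combinatorial condition on the function class that is necessary and sufficient. The first two models have the same condition, and every other step in the hierarchy is strict. For example, the bivariate Kolmogorov distance can be estimated at rate $n^{-1/2}$ from 2-monotone data, but has no uniformly consistent estimator from lower probabilities. For kernel IIPMs, we prove a dimension-free, minimax optimal error bound in terms of an average-case version of Maximum Mean Imprecision. It follows from a new inequality for sums of random convex sets in Hilbert space.

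## 1 Introduction

Integral probability metrics owe much of their use in statistics to the fact that they can be estimated from data. Classical theory says exactly when the empirical measure converges in such a metric, uniformly over all distributions: the function class must have finite VC dimension, or finite fat-shattering dimension at every scale (Vapnik and Chervonenkis, 1971; Alon et al., 1997). For bounded kernels, the rate is $n^{-1/2}$ in every dimension (Gretton et al., 2012).

Chau, Caprio and Muandet (2025) extended these metrics to imprecise probabilities by means of the Choquet integral. They give a kernel estimator for $\epsilon$-contamination models, and identify the absence of a general sample-based method as a key limitation of their framework.

We study this problem when the observations are themselves imprecise. An interval-censored measurement, a set of candidate labels and a credal annotation each define a capacity. The population model is the expectation of that capacity. For set-valued observations, this is Dempster's (1967) construction of a belief function. For point observations, it is ordinary sampling. We obtain two main results.

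- **A complete characterisation of estimability** (Theorem 3). Three dimensions of the function class decide the question for the four imprecise models. In particular, every IIPM that can be estimated from random sets can also be estimated from arbitrary 2-monotone capacities, with polynomially many more observations (Theorem 5).
- **Optimal rates for kernel IIPMs** (Theorem 8). The error is controlled by the mean gap between the upper and lower integrals of a Gaussian process. For Gaussian, Laplace and Matérn kernels on a ball of large radius $R$ in $\mathbb R^d$, the minimax rate is $\sqrt{d\log R/n}$.

Section 2 fixes the setting, and Sections 3 and 4 present the two results. Section 5 covers earlier work and Section 6 discusses limitations. Proofs are in Appendix A.

## 2 Background

**Notations.** Let $(\mathcal X,\Sigma)$ be a measurable space and $\mathcal F$ a nonempty, uniformly bounded class of measurable functions. In upper bounds, we assume that suprema over $\mathcal F$ can be taken over a countable subclass. This holds if $\mathcal F$ is countable or separable in the uniform norm. We write $\nu(f\ge t)$ for $\nu(\{f\ge t\})$. The letters $c,C$ denote positive universal constants that may change between occurrences.

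### 2.1 Capacities and IIPMs

A *capacity* is a monotone set function $\nu:\Sigma\to[0,1]$ with $\nu(\emptyset)=0$ and $\nu(\mathcal X)=1$. Its conjugate is $\nu^\star(A)=1-\nu(A^c)$. We consider four models,
$$\mathcal S\subseteq\mathcal V_2\subseteq\underline{\mathcal P}\subseteq\mathcal V .$$

- $\mathcal S$ consists of the set-valued observations $A\mapsto\mathbf 1[B\subseteq A]$, with $B\neq\emptyset$.
- $\mathcal V_2$ consists of the *2-monotone* capacities: $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$.
- $\underline{\mathcal P}$ consists of the *lower probabilities*: lower envelopes of sets of finitely additive probabilities.
- $\mathcal V$ consists of all capacities.

We impose no continuity condition. Our lower bounds use only finitely supported capacities, so they also hold under the stricter definitions of Chau et al. (2025).

For $f$ with values in $[a,b]$, the Choquet integral and the IIPM are
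$$\oint f\,d\nu=a+\int_a^b\nu(f\ge t)\,dt,\qquad \operatorname{IIPM}_{\mathcal F}(\nu,\mu)=\sup_{f\in\mathcal F}\Big|\oint f\,d\nu-\oint f\,d\mu\Big| .$$

### 2.2 Imprecise samples

Let $\nu_1,\dots,\nu_n$ be i.i.d. random members of a model $\mathcal M\subseteq\mathcal V$, with each $\nu_i(A)$ measurable. The population and empirical capacities are
$$\nu(A)=\mathbb E\,\nu_1(A),\qquad \hat\nu_n=\frac1n\sum_{i=1}^n\nu_i .$$
By Fubini's theorem, $\oint f\,d\nu=\mathbb E\oint f\,d\nu_1$. Let $\mu_1,\dots,\mu_n$ be a second, independent sample with population capacity $\mu$.

**Definition 1.** The *empirical error* and the *minimax risk* are
$$R_n(\mathcal F,\mathcal M)=\sup\mathbb E\operatorname{IIPM}_{\mathcal F}(\hat\nu_n,\nu),\qquad R_n^*(\mathcal F,\mathcal M)=\inf_{\hat T}\sup\mathbb E\big|\hat T-\operatorname{IIPM}_{\mathcal F}(\nu,\mu)\big| .$$
The suprema run over sampling laws on $\mathcal M$, and $\hat T$ is any statistic of the two samples. We call $\operatorname{IIPM}_{\mathcal F}$ *estimable on* $\mathcal M$ if $R_n^*\to0$.

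The plug-in estimator $\operatorname{IIPM}_{\mathcal F}(\hat\nu_n,\hat\mu_n)$ shows that $R_n^*\le 2R_n$.

Points $x_1,\dots,x_N$ are *$\gamma$-shattered* by $\mathcal F$ if there are thresholds $r_i$ such that every combination of the alternatives $f(x_i)\le r_i$ and $f(x_i)\ge r_i+\gamma$ is realised by some $f\in\mathcal F$. The supremum of such $N$ is $\operatorname{fat}_\gamma(\mathcal F)$. For indicators and $\gamma\le1$, it is the VC dimension.

## 3 Which IIPMs can be estimated?

The obstruction to estimation is a long list of functions, each of which can be singled out as low while all the others are high. The models differ in how a function may be singled out.

**Definition 2.** Let $\gamma\in(0,1]$. Each dimension below is the supremum of those $N$ for which there are $f_1,\dots,f_N\in\mathcal F$ and a level $t$ with the stated property.

- **Breadth** $\operatorname{br}_\gamma(\mathcal F)$. There are points $x_j$ with $f_j(x_j)\le t$ and $f_l(x_j)\ge t+\gamma$ for all $l\ne j$.
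- **Fractional breadth** $\operatorname{fbr}_\gamma(\mathcal F)$. There are $p\in[0,1]$ and finitely supported probabilities $P_j$ with $P_j(f_j>t)\le p$ and $P_j(f_l\ge t+\gamma)\ge p+\gamma$ for all $l\neq j$.
- **Width** $\operatorname{wd}_\gamma(\mathcal F)$. For all $l\ne j$, there is a point $x_{jl}$ with $f_j(x_{jl})\le t$ and $f_l(x_{jl})\ge t+\gamma$.

Clearly $\operatorname{br}_\gamma\le\operatorname{fbr}_\gamma\le\operatorname{wd}_\gamma$. For a class of events, breadth and width do not depend on $\gamma$, and the width is the size of the largest antichain.

**Theorem 3 (Characterisation).** *In each row of the table, the following are equivalent: $\operatorname{IIPM}_{\mathcal F}$ is estimable on $\mathcal M$; $R_n(\mathcal F,\mathcal M)\to0$; the dimension is finite for every $\gamma\in(0,1]$.*

| | Model $\mathcal M$ | Dimension |
|---|---|---|
| (a) | any model with $\mathcal S\subseteq\mathcal M\subseteq\mathcal V_2$ | $\operatorname{br}_\gamma(\mathcal F)$ |
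| (b) | lower probabilities $\underline{\mathcal P}$ | $\operatorname{fbr}_\gamma(\mathcal F)$ |
| (c) | capacities $\mathcal V$ | $\operatorname{wd}_\gamma(\mathcal F)$ |

Thus the plug-in estimator is uniformly consistent whenever any estimator is. Necessity follows from a quantitative bound.

**Proposition 4.** *Put $\psi_n(N)=\frac18\min\{1,\sqrt{\log N/n}\}$. Then*
$$R_n^*(\mathcal F,\mathcal S)\ge\gamma\,\psi_n(\operatorname{br}_\gamma),\qquad R_n^*(\mathcal F,\underline{\mathcal P})\ge\gamma^2\psi_n(\operatorname{fbr}_\gamma),\qquad R_n^*(\mathcal F,\mathcal V)\ge\gamma\,\psi_n(\operatorname{wd}_\gamma).$$

The difficult part of Theorem 3 is sufficiency in (a). A 2-monotone capacity need not be a mixture of set-valued ones, so the result does not follow from the case of random sets. Nor does it follow from the lower envelope representation alone, since rows (a) and (b) differ.

**Theorem 5 (2-monotone data).** *Let $\mathcal F$ take values in $[0,1]$.*

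1. *For $\Delta\in(0,1/2)$, put $d=1+\operatorname{fat}_{c\Delta}(\mathcal F)$ and $\ell=\log(2+\operatorname{br}_{c\Delta}(\mathcal F))$. Then $R_n(\mathcal F,\mathcal V_2)\le\Delta$ whenever*
$$n\ge Cd\,\big(\ell\log(d/\Delta)/\Delta\big)^3 .$$
2. *For such $\Delta$, if $R_m(\mathcal F,\mathcal S)\le c\Delta$, then $R_n(\mathcal F,\mathcal V_2)\le\Delta$ whenever $n\ge Cm^4(\log(m/\Delta)/\Delta)^3$.*
3. *If $\mathcal F$ is a class of events with VC dimension $d\ge1$ and breadth $b$, then*
$$R_n(\mathcal F,\mathcal V_2)\le C\log(2+b)\sqrt{d/n}.$$

For events, there is therefore a dichotomy on $\mathcal V_2$: either the error is $O(n^{-1/2})$, or no estimator is uniformly consistent.

The proof repeatedly refines a partition of $\mathcal F$ and approximates each level set by the points on which almost all functions in its cell are high. An energy argument shows that this set is large enough. If it were too large at many stages, a branching construction would produce a pattern exceeding the breadth.

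### 3.1 Example use cases

**Precise and set-valued data differ.** The complements of singletons in $\mathbb N$ have VC dimension one and infinite breadth.

**The lower Kolmogorov distance.** Let $\mathcal F$ consist of the orthants $\{x\le a\}\subseteq\mathbb R^d$ with rational corners. In a breadth pattern, each corner is the strict minimum in some coordinate. Hence the breadth is at most $d$, and
$$R_n(\mathcal F,\mathcal V_2)\le C\log(2+d)\sqrt{d/n}.$$
Now let $d=2$ and take corners $(j,-j)$ for $1\le j\le N$. Let $P_j$ be uniform on the two points $(j+1,-N)$ and $(1,1-j)$. It gives mass $0$ to the $j$th orthant and mass $1/2$ to each of the others. So this distance is not estimable on $\underline{\mathcal P}$.

**Lower probabilities and capacities differ.** The singletons in $\mathbb N$ have infinite width, but $\operatorname{fbr}_\gamma\le1+1/\gamma$.

For unit balls of norms, the three conditions coincide.

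**Corollary 6.** *Let $\mathcal F$ be convex with $\mathcal F=-\mathcal F$, and let $\mathcal S\subseteq\mathcal M\subseteq\mathcal V$. Then $\operatorname{IIPM}_{\mathcal F}$ is estimable on $\mathcal M$ if and only if $\mathcal F$ is totally bounded in the uniform norm.*

In particular, the lower Dudley metric of Chau et al. (2025) is estimable exactly on totally bounded metric spaces. The Gaussian kernel IIPM is not estimable from arbitrary random subsets of $\mathbb R$. The next section identifies a moment condition that restores the parametric rate.

## 4 Kernel IIPMs and Gaussian Mean Imprecision

Let $k$ be a measurable kernel with $k(x,x)\le1$. Assume that its reproducing kernel Hilbert space $\mathcal H$ is separable, and let $\mathcal F_k$ be the unit ball. For $\nu\in\mathcal V_2$, the map
$$f\mapsto\oint f\,d\nu^\star=-\oint(-f)\,d\nu$$
is continuous and sublinear (Denneberg, 1994). It is therefore the support function of a closed convex subset $K_\nu$ of the unit ball.

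The Maximum Mean Imprecision of Chau et al. (2025) is the largest gap between the upper and lower integrals over $\mathcal F_k$, which is the diameter of $K_\nu$. Estimation depends on the average gap.

**Definition 7.** Let $G_m=\sum_{j\le m}Z_je_j$, where $(e_j)$ is an orthonormal basis of $\mathcal H$ and the $Z_j$ are independent standard normals. The *Gaussian Mean Imprecision* of $\nu\in\mathcal V_2$ is
$$\operatorname{GMI}(\nu)=\sup_m\mathbb E\Big[\oint G_m\,d\nu^\star-\oint G_m\,d\nu\Big].$$

The $G_m$ are truncations of the Gaussian process with covariance $k$. GMI is the Gaussian mean width of $K_\nu$, so it does not depend on the basis. It vanishes on precise probabilities.

**Theorem 8.** *For i.i.d. 2-monotone observations,*
$$\mathbb E\operatorname{IIPM}_{\mathcal F_k}(\hat\nu_n,\nu)\le C\sqrt{\frac{1+\mathbb E\operatorname{GMI}(\nu_1)^2}{n}} .$$

For precise data, this is the classical rate for the maximum mean discrepancy. By McDiarmid's inequality, the bound holds with probability $1-\alpha$ after adding $\sqrt{2\log(1/\alpha)/n}$.

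Theorem 8 follows from a geometric inequality. For a subset $K$ of a Hilbert space, write
$$h_K(f)=\sup_{a\in K}\langle a,f\rangle,\qquad w(K)=\sup_{K'\subseteq K\text{ finite}}\mathbb E\max_{a\in K'}|\langle a,Z\rangle| ,$$
where $Z$ is standard Gaussian on the span of $K'$.

**Theorem 9.** *Let $K_1,\dots,K_n$ be nonempty, bounded, closed convex subsets of a separable Hilbert space, and let $\varepsilon_i$ be independent uniform signs. Then*
$$\mathbb E\sup_{\|f\|\le1}\Big|\sum_{i=1}^n\varepsilon_ih_{K_i}(f)\Big|\le C\Big(\sum_{i=1}^nw(K_i)^2\Big)^{1/2}.$$

The sets need not lie in a common compact set, and there is no logarithmic factor. The resulting rates are optimal.

**Corollary 10.** *Let $k(x,y)=\kappa(\|x-y\|)$ be a kernel on $\mathbb R^d$. Suppose that $\kappa(0)=1$, that $\kappa(r)\to0$ as $r\to\infty$, and that $1-\kappa(r)\le\Lambda r^\alpha$ for some $\Lambda,\alpha>0$. The following hold with constants depending only on $\kappa$.*

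1. *If $\mathcal X$ is a ball of radius $R\ge R_0(\kappa)$ and $\mathcal S\subseteq\mathcal M\subseteq\mathcal V_2$, then*
$$R_n^*(\mathcal F_k,\mathcal M)\asymp\min\{1,\sqrt{d\log R/n}\}.$$
2. *If $\mathcal X=\mathbb R^d$ and $W\ge3$, the minimax risk over laws on $\mathcal V_2$ with $\mathbb E\operatorname{GMI}^2\le W^2$ is of order $\min\{1,W/\sqrt n\}$.*

The proof of Theorem 8 must use more than the Lipschitz continuity of the Choquet integral, as the next remark shows.

**Remark 11.** There is a bounded kernel for which $R_n(\mathcal F_k,\mathcal V_2)\le C/\sqrt n$, but $R_n(\mathcal F_k,\mathcal V)\ge c\sqrt{\log n/n}$ whenever $n$ is a power of two.

## 5 Related work

**Statistics with imprecise data.** Molchanov (1987) studied Glivenko–Cantelli theorems for the capacity functional of a random closed set. The strong law of Maccheroni and Marinacci (2005) concerns a different sampling model, in which point observations are governed by a capacity. Gonzalez-Garcia et al. (2026) use integral metrics to quantify the uncertainty of a given credal set. Wang and Chau (2026) bound the risk of learning from credal labels through the Rademacher complexity of a loss class. We know of no earlier distribution-free characterisation for 2-monotone capacities or lower probabilities.

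**Combinatorial dimensions.** Breadth and width of set systems are classical. See Aschenbrenner et al. (2016) for breadth, which is also a one-sided form of the star number of Hanneke and Yang (2015). Montasser et al. (2019) showed that finite VC dimension does not control losses evaluated over sets. For events and set-valued data, sufficiency of finite breadth can be deduced from the multi-instance bound of Sabato and Tishby (2012). Our 2-monotone argument borrows the energy method of regularity lemmas. Its use of very fine partitions to extract a pattern is similar in spirit to Fox et al. (2019).

**Random convex sets.** Giné et al. (1983) and Puri and Ralescu (1985) proved limit theorems for random compact sets in Banach spaces, with entropy conditions for the central limit theorem. In $\mathbb R^d$, entropy gives the rate $\sqrt{d/n}$, as used recently by Areces et al. (2026). Dual Sudakov minoration and chaining give Theorem 9 with an extra factor $\log n$. For polytopes, the vector contraction inequalities of Maurer (2016) and Foster and Rakhlin (2019) pay a power of the number of vertices. Minimax lower bounds for precise kernel discrepancies appear in Cribeiro-Ramallo et al. (2026).

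Our proof of Theorem 9 starts from the link between suprema of processes and Gaussian channels developed by Liu (2025) and Zadik (2026). The first step of Lemma 13 is a version of that link, using chained mutual information (Asadi et al., 2018). Its second step plays the role of Talagrand's ellipsoid theorem.

## 6 Discussion, limitations, and future directions

Under independent imprecise sampling, Theorem 3 settles which IIPMs can be estimated. It also gives 2-monotonicity a statistical meaning: up to a polynomial change in sample size, such data are no harder to use than random sets.

The polynomial in Theorem 5 is unlikely to be optimal. Theorem 8 is sharp over the classes in Corollary 10, but we do not claim that it is sharp for every individual kernel or law. We have not addressed the cost of computing the plug-in estimator, which involves maximising a difference of convex functions. Finally, a credal set that is elicited once, with no repeated observations, falls outside our model.

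## A Proofs and derivations

### A.1 Tools

**(T1)** (Mendelson and Vershynin, 2003, combined with Dudley's integral.) For a $[0,1]$-valued class $\mathcal G$, an empirical measure $P_n$ of $P$, and $\theta\in[0,1/2]$,
$$\mathbb E\sup_{g\in\mathcal G}|P_ng-Pg|\le C\theta+\frac C{\sqrt n}\int_\theta^1\sqrt{(1+\operatorname{fat}_u(\mathcal G))\log(2/u)}\,du .$$

**(T2)** Let $\mathcal F$ be a finite $[0,1]$-valued class on a finite set, $Q$ a measure of mass at most $2$, and $\gamma,\tau\in(0,1/2]$. Put $d=1+\operatorname{fat}_{c\gamma}(\mathcal F)$. Then $\mathcal F$ splits into $M_1$ cells such that $Q(|f-f'|>\gamma)\le\tau$ within each cell, with
$$\log M_1\le Cd\log^2\frac d{\gamma\tau}.$$
For indicators, $\log M_1\le Cd\log(1/\tau)$.

The indicator case follows from Haussler's (1995) packing bound. In general, use as cell centres a maximal family of $M_1$ functions with $Q(|f-f'|>\gamma/2)>\tau/2$ pairwise. By a union bound, some sample of $m=1+\lceil8\tau^{-1}\log M_1\rceil$ points separates all pairs by more than $\gamma/2$. The uniform-norm packing bound of Alon et al. (1997) gives $\log M_1\le Cd\log^2(2m/\gamma)$. Solving for $\log M_1$ gives the claim.

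**(T3)** (Shapley, 1971.) Let $\nu$ be 2-monotone on a finite set. For every function $\rho$, there is a probability $P\ge\nu$ with $\int\rho\,dP=\oint\rho\,d\nu$. Also, $\nu(B)-\nu(B\setminus\{x\})$ is nondecreasing in $B\ni x$.

**(T4)** (Convex hull form of the majorising measure theorem; Talagrand, 2021, Chapter 2.) Every finite $K\subseteq\mathbb R^p$ lies in the closed convex hull of $0$ and vectors $z_2,z_3,\dots$ with $\|z_j\|^2\le C_0w(K)^2/\log j$, where $C_0$ is universal.

**(T5)** (Guo et al., 2005.) Write $\operatorname{mmse}(V\mid Y)=\mathbb E\|V-\mathbb E[V\mid Y]\|^2$. For a finitely supported vector $V$ and an independent standard Gaussian $Z$,
$$\frac{d}{du}I(V;\sqrt uV+Z)=\tfrac12\operatorname{mmse}(V\mid\sqrt uV+Z).$$

### A.2 Proof of Proposition 4

Take a pattern of size $N+1\ge2$ as in Definition 2. For $\xi\in\{0,1\}^N$, let $J_\xi=\{j:\xi_j=1\}\cup\{N+1\}$. Define a capacity $\nu_\xi$ in each of the three cases.

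- For breadth, $\nu_\xi$ is the set-valued observation $\{x_j:j\in J_\xi\}$.
- For fractional breadth, $\nu_\xi=\min_{j\in J_\xi}P_j$.
- For width, let $B_l=\{x_{jl}:j\ne l\}$ and $\nu_\xi(A)=\max_{l\in J_\xi}\mathbf 1[B_l\subseteq A]$.

Change $\xi_j$ from $0$ to $1$. In the first two cases, $\nu_\xi$ decreases setwise, and for $s\in(t,t+\gamma]$ the value $\nu_\xi(f_j\ge s)$ falls by $1$ and by at least $\gamma$, respectively. In the third case, $\nu_\xi$ increases setwise and that value rises by $1$. So $\oint f_j\,d\nu_\xi$ moves in a fixed direction by at least $\Delta$, where $\Delta=\gamma,\gamma^2,\gamma$ respectively.

Under the null hypothesis, draw both samples with uniform $\xi$, so the IIPM is $0$. Under alternative $j$, change the first sample so that $\xi_j=1$ with probability $1/2+\eta$. The IIPM is then at least $\eta\Delta$.

Let $\eta=\frac12\min\{1,\sqrt{\log(N+1)/n}\}$. The likelihood ratios of the $N$ alternatives are independent under the null. Their uniform mixture therefore has $\chi^2$-divergence
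$$\frac{(1+4\eta^2)^n-1}{N}\le1$$
from the null, and total variation distance at most $1/2$. For any estimator, the null risk and the average alternative risk thus sum to at least $\eta\Delta/2$. One of them is at least $\eta\Delta/4$. ∎

### A.3 An approximation lemma for 2-monotone capacities

**Lemma 12.** *Let $\mathcal X$ be finite and $\nu\in\mathcal V_2$. Let $f$ be a random element of a finite $[0,1]$-valued class $\mathcal F$. Fix $t\in\mathbb R$ and $\gamma,\delta\in(0,1/3]$. Put $A=\{f>t\}$, $d=1+\operatorname{fat}_{c\gamma}(\mathcal F)$ and $\ell=\log(2+\operatorname{br}_\gamma(\mathcal F))$.*

*There is a set $K\subseteq\mathcal X$, determined by $f$ and taking at most $M$ values, such that*
$$\mathbb E[\nu(A)+\nu(K)-2\nu(A\cap K)]\le\mathbb E[\nu(f>t)-\nu(f\ge t+3\gamma)]+6\delta, \tag{1}$$
*where $\log M\le Cd\ell^3\delta^{-2}\log^2(d/(\gamma\delta))$.*

*For indicators, with $t=0$ and $\gamma=1/3$, the right side of (1) is $6\delta$ and one can take $\log M\le Cd\ell^2\delta^{-1}\log^2(1/\delta)$.*

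*Proof.* Discard functions of probability zero, and set
$$m=\lceil8/\delta\rceil,\qquad L=\lceil\log_2\operatorname{br}_\gamma\rceil+2,\qquad T=8mL,\qquad\tau=\tfrac12\big(\delta/(4m)\big)^L .$$

**Step 1: a random point outside $A$.** List $\mathcal X\setminus A$ as $y_1,y_2,\dots$ in a fixed order, and give $y_a$ the mass
$$q_f(y_a)=\nu(\mathcal X\setminus\{y_1,\dots,y_{a-1}\})-\nu(\mathcal X\setminus\{y_1,\dots,y_a\}).$$
The total mass is $1-\nu(A)\le1$. Remove the same points in the same order from an arbitrary set $B$. By (T3),
$$\nu(B)-\nu(B\cap A)\le q_f(B). \tag{2}$$
Given $f$, draw $x$ from $q_f$, assigning the missing mass to a dummy value outside $\mathcal X$. Whenever $x\in\mathcal X$, we have $f(x)\le t$.

**Step 2: the partitions.** We define nested partitions $\Pi_r$ of $\mathcal F$, with $\Pi_0$ trivial. For a cell $D\in\Pi_r$, let
$$\rho_D(y)=\mathbb P(f(y)\ge t+2\gamma\mid f\in D),\qquad Q_D(y)=\mathbb P(x=y\mid f\in D)\qquad(y\in\mathcal X).$$
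By (T3), choose $P_D\ge\nu$ with $\int\rho_D\,dP_D=\oint\rho_D\,d\nu$. Split $D$ by applying (T2) to $P_D+Q_D$ with parameters $\gamma,\tau$. Doing this for every cell gives $\Pi_{r+1}$.

Write $\rho_r$ and $P_r$ for the objects attached to the cell of $f$ in $\Pi_r$. Put
$$K_r=\{\rho_r\ge1-1/(2m)\},\qquad p_r=\mathbb P(x\in K_r),\qquad e_r=\mathbb E\oint\rho_r\,d\nu .$$
By (2),
$$\mathbb E[\nu(K_r)-\nu(K_r\cap A)]\le p_r. \tag{3}$$

**Step 3: over any $T$ consecutive indices, $p_r$ has average at most $\delta$.** Suppose not. Let $N$ count the indices $r$ in this window with $x\in K_r$, so that $\mathbb EN>\delta T$. By Jensen's inequality,
$$\mathbb E\binom NL\Big/\binom TL\ge\mathbb E\big((N-L)_+/T\big)^L\ge(\delta/2)^L .$$
Hence there are $r_1<\dots<r_L$ such that $x\in K_{r_1}\cap\dots\cap K_{r_L}$ with probability at least $(\delta/2)^L$.

Label an $m$-ary tree of depth $L$ at random. The root carries a cell of $\Pi_{r_1}$, distributed as the cell of $f$. A vertex at depth $a-1$ carries a cell $D\in\Pi_{r_a}$, and its children are labelled independently from the conditional law given $f\in D$. They receive cells of $\Pi_{r_{a+1}}$ if $a<L$, and pairs $(f,x)$ if $a=L$. Every leaf $v$ thus carries a pair $(f_v,x_v)$ with the original law.

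Fix a leaf $v$. The other leaves lie in $L(m-1)$ subtrees branching off the path to $v$. Fix one representative leaf in each. Given $(f_v,x_v)$, these subtrees are independent. A representative $u_0$ whose subtree branches off at cell $D$ satisfies $f_{u_0}(x_v)\ge t+2\gamma$ with probability $\rho_D(x_v)$. So, with probability at least
$$(\delta/2)^L\big(1-1/(2m)\big)^{L(m-1)}\ge(\delta/4)^L ,$$
we have $x_v\in\mathcal X$ and every representative is at least $t+2\gamma$ at $x_v$.

Let $u\ne u_0$ be another leaf in the subtree of $u_0$, which branches off at $D\in\Pi_{r_a}$. Then $f_u$ and $f_{u_0}$ lie in the same cell of $\Pi_{r_a+1}$. Given $D$, the point $x_v$ is independent of that subtree and has law $Q_D$ on $\mathcal X$. Therefore
$$\mathbb P\big(x_v\in\mathcal X,\ |f_u(x_v)-f_{u_0}(x_v)|>\gamma\big)\le\tau .$$

By a union bound, with probability at least $(\delta/4)^L-m^L\tau=\frac12(\delta/4)^L$,
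$$f_v(x_v)\le t\quad\text{and}\quad f_u(x_v)\ge t+\gamma\ \text{ for all leaves }u\ne v .$$
The leaves $v$ with this property form a breadth pattern. Their expected number is at least $\frac12(m\delta/4)^L\ge2^{L-1}>\operatorname{br}_\gamma$, a contradiction.

**Step 4: the energy decreases.** The sequence $\rho_r$ is a martingale, so $e_r=\mathbb E\int\rho_{r+1}\,dP_r$. It follows that
$$e_r-e_{r+1}=\mathbb E\int_0^1\big[P_r(\rho_{r+1}\ge s)-\nu(\rho_{r+1}\ge s)\big]\,ds .$$
The integrand is nonnegative. Restricting to $1-1/(2m)\le s\le1-1/(4m)$ gives
$$4m(e_r-e_{r+1})\ge\mathbb E\big[P_r(\rho_{r+1}\ge1-1/(4m))-\nu(K_{r+1})\big].$$

For every $f'$ in the same cell of $\Pi_{r+1}$ as $f$, we have $P_r(f\ge t+3\gamma,\ f'<t+2\gamma)\le\tau$. Averaging over $f'$ and applying Markov's inequality gives
$$P_r\big(f\ge t+3\gamma,\ \rho_{r+1}<1-1/(4m)\big)\le4m\tau\le\delta .$$
Combining the last two displays,
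$$\mathbb E\nu(K_{r+1})\ge\mathbb EP_r(f\ge t+3\gamma)-\delta-4m(e_r-e_{r+1}). \tag{4}$$

**Step 5: choosing a stage.** Consider the windows $[jT,(j+1)T)$. The energy is nonincreasing and lies in $[0,1]$. So it drops by at most $5\delta$ across one of the first $\lceil1/\delta\rceil$ windows.

For indicators, such a window occurs sooner. Here $\mathbb EP_r(f\ge t+3\gamma)=\mathbb EP_r(A)=e_r$, so $g_r=e_r-\mathbb E\nu(A)$ is nonnegative and nonincreasing. By (3) and (4),
$$g_r\le\delta+p_{r+1}+4m(g_r-g_{r+1}).$$
Average over a window, using Step 3 and $4m/T\le1/2$. This gives $g_{(j+1)T}\le2\delta+g_{jT}/2$, and hence $g_{jT}\le4\delta+2^{-j}$. The drop across window $j=\lceil\log_2(1/\delta)\rceil$ is therefore at most $5\delta$.

In either case, averaging over the chosen window yields an $r$ with
$$2p_{r+1}+4m(e_r-e_{r+1})\le5\delta .$$
Take $K=K_{r+1}$. The left side of (1) equals
$$\mathbb E[\nu(A)-\nu(K)]+2\,\mathbb E[\nu(K)-\nu(K\cap A)].$$
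So (1) follows from (3), (4) and $P_r\ge\nu$.

Finally, $\log M\le(r+1)\log M_1$. The stated bounds follow from (T2), since $T\le C\ell/\delta$ and $\log(1/\tau)\le C\ell\log(1/\delta)$. ∎

### A.4 Proof of Theorem 5

Let $\mathcal G$ be the class of maps $\nu\mapsto\oint f\,d\nu$ on $\mathcal V_2$, for $f\in\mathcal F$. Suppose that $\mathcal G$ $u$-shatters $\nu_1,\dots,\nu_N$ with thresholds $r_i$. Let $\xi$ be uniform on $\{0,1\}^N$, and let $f$ realise the pattern $\xi$. Put $q=\lceil160/u\rceil$ and $\gamma=\delta=1/q$.

The sets $\{f>a\gamma\}$, over all $2^N$ functions and all integers $a$, generate a finite algebra. Keep one point from each atom and transfer the $\nu_i$ to these points. This preserves 2-monotonicity and the numbers $\nu_i(f>a\gamma)$. It does not increase any dimension of $\mathcal F$.

Apply Lemma 12 to $\nu=N^{-1}\sum_i\nu_i$ at each level $t=a\gamma$, for $0\le a<q$, obtaining sets $K^{(a)}$. Define $z_i=\gamma\sum_a\nu_i(K^{(a)})$. We use three facts:

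- $\oint f\,d\nu_i$ is within $\gamma$ of $\gamma\sum_a\nu_i(f>a\gamma)$.
- By monotonicity, $|\nu_i(A)-\nu_i(K)|\le\nu_i(A)+\nu_i(K)-2\nu_i(A\cap K)$.
- By telescoping, $\sum_a[\nu(f>a\gamma)-\nu(f\ge(a+3)\gamma)]\le3$.

Together with (1), they give
$$\mathbb E\frac1N\sum_i\Big|\oint f\,d\nu_i-z_i\Big|\le4\gamma+6\delta\le u/16 .$$

Thresholding $z_i$ at $r_i+u/2$ therefore recovers $\xi$ with at most $N/8$ errors on average. So at least half of the cube lies within Hamming distance $N/4$ of a set of at most $M^q$ words. Hoeffding's inequality gives $1/2\le M^qe^{-N/8}$. Hence
$$\operatorname{fat}_u(\mathcal G)\le Cd\ell^3u^{-3}\log^2(2d/u),$$
with $d$ and $\ell$ taken at scale $cu$. Part 1 follows from (T1), with $\theta$ a small multiple of $\Delta$.

For events, apply Lemma 12 once, with $t=0$, $\gamma=1/3$ and the same $\delta$, and put $z_i=\nu_i(K)$. The same counting gives
$$\operatorname{fat}_u(\mathcal G)\le Cd\ell^2u^{-1}\log^2(2/u).$$
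The integral in (T1) now converges at $\theta=0$, which proves part 3.

For part 2, suppose that $R_m(\mathcal F,\mathcal S)<\gamma/16$. Proposition 4 gives $\log\operatorname{br}_\gamma<m$. Next, let $P$ be uniform on $N$ points that are $\gamma$-shattered by $\mathcal F$. Choose $f_+$ high where $P_m>P$ and low elsewhere, and $f_-$ with the opposite pattern. Then
$$(P_m-P)(f_+-f_-)\ge\gamma\|P_m-P\|_1\ge2\gamma(1-m/N).$$
So $R_m\ge\gamma(1-m/N)$, which forces $\operatorname{fat}_\gamma\le2m$. Take $\gamma$ to be the scale in part 1 and apply that part. ∎

### A.5 Proof of Theorem 3

Rescale $\mathcal F$ to take values in $[0,1]$. By Proposition 4 and $R_n^*\le2R_n$, it remains to show that finite dimensions imply $R_n\to0$.

**Case (a).** Given $2\gamma$-shattered points, round their thresholds up to $\gamma\mathbb Z$. Points with the same rounded threshold support a breadth pattern. Hence $\operatorname{fat}_{2\gamma}\le(1+1/\gamma)\operatorname{br}_\gamma$, and Theorem 5 applies.

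**Cases (b) and (c).** We write the Choquet integral as an average of Sugeno (1974) integrals. For $a\in[-1,1]$, let
$$y_a(f,\nu)=\sup\{p\in[0,1]:\nu(f\ge a+p)\ge p\}.$$
The set on the right is an interval containing $0$. For $p\in(0,1]$, let $Q(p)=\sup\{s:\nu(f\ge s)\ge p\}\in[0,1]$. By Fubini's theorem,
$$\int_{-1}^1y_a(f,\nu)\,da=\int_0^1(Q(p)-p+1)\,dp=\oint f\,d\nu+\tfrac12 .$$
By (T1), it suffices to bound the fat-shattering dimension of $\{y_a(f,\cdot):f\in\mathcal F\}$ at each scale, uniformly in $a$.

Suppose that this class $3\gamma$-shatters $\nu_1,\dots,\nu_N$ with thresholds $r_i$. Each interval $(r_i,r_i+\gamma]$ contains a multiple of $\gamma$ in $(0,1)$. Keep $N'\ge\gamma N$ indices that share the same multiple $p$, and put $t=a+p$. Then
$$\nu_i(f>t)<p\ \text{ if $f$ is low at $i$},\qquad\nu_i(f\ge t+\gamma)\ge p+\gamma\ \text{ if $f$ is high at $i$}. \tag{5}$$

In case (b), let $f_j$ be low only at $j$. Since $\nu_j$ is a lower envelope, some $P_j\ge\nu_j$ has $P_j(f_j>t)<p$. Only finitely many events matter, so $P_j$ can be replaced by a finitely supported probability. Thus $N'\le\operatorname{fbr}_\gamma$.

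In case (c), choose one function for each pattern with exactly $\lfloor N'/2\rfloor$ high indices. For distinct chosen functions $f$ and $f'$, some index is low for $f$ and high for $f'$. By (5) and monotonicity, $\{f'\ge t+\gamma\}\not\subseteq\{f>t\}$. Thus $\binom{N'}{\lfloor N'/2\rfloor}\le\operatorname{wd}_\gamma$. ∎

### A.6 Proof of Corollary 6

Functions in a width pattern are $\gamma$-separated in the uniform norm. So total boundedness implies finite width, and Theorem 3(c) applies.

Conversely, suppose that $\mathcal F$ contains infinitely many functions at pairwise distance greater than $2\eta$, where $\eta\in(0,1]$. Put $\theta=\eta/100$. Given $x_1,\dots,x_{j-1}$, two of these functions agree within $\theta$ on those points. Half of their difference, with a suitable sign, is a function $g_j\in\mathcal F$ with $|g_j(x_l)|\le\theta$ for $l<j$ and $g_j(x_j)\le-\eta$ at some point $x_j$.

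By Ramsey's theorem, we may pass to a subsequence on which, for some $\beta\ge\eta$ and $a\in\mathbb R$,
$$|g_j(x_j)+\beta|\le\theta,\qquad|g_j(x_l)-a|\le\theta\quad(l>j).$$
If $a\ge-\beta/2$, the pairs $(g_j,x_j)$ form an infinite breadth pattern. Otherwise, consider $(g_{3j}-g_{3j+2})/2\in\mathcal F$. It is at most $-\beta/4+\theta$ at $x_{3j+1}$, and at least $-\theta$ at $x_{3l+1}$ for $l\neq j$. In both cases $\operatorname{br}_{\eta/8}=\infty$, and Proposition 4 applies. ∎

### A.7 Proof of Theorem 9

**Lemma 13.** *Let $\varepsilon$ be uniform on $\{-1,1\}^n$. Let $V$ and $f$ be finite-dimensional vectors determined by $\varepsilon$, with $\|f\|\le1$, and let $v$ consist of the first $n$ coordinates of $V$. With independent standard Gaussian noises $Z,Z'$, put*
$$\alpha(u,t)=\operatorname{mmse}(V\mid\sqrt uV+Z,\ \sqrt tf+Z').$$
*Then*
$$\mathbb E\langle\varepsilon,v\rangle\le2+4\int_0^\infty\alpha(s^2,s)\,ds .$$

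*Proof.* Let $I(u,t)$ be the mutual information between $\varepsilon$ and the two observations. Put $m(s)=\alpha(s^2,0)$ and $\mathcal A=\int_0^\infty m(s)\,ds$.

**Step 1: $\mathbb E\langle\varepsilon,v\rangle\le4\mathcal A$.** Let $B$ be an independent Brownian motion. For $j\in\mathbb Z$, let $\mathcal Y_j$ be generated by $(uV+B_u)_{u\le4^j}$, and put $v_j=\mathbb E[v\mid\mathcal Y_j]$. In $L^2$, we have $v_j\to\mathbb Ev$ as $j\to-\infty$ and $v_j\to v$ as $j\to\infty$. Also, $\mathbb E\|v_j-v_{j-1}\|^2\le m(2^{j-1})$.

Since $\mathbb Ee^{\langle\theta,\varepsilon\rangle}\le e^{\|\theta\|^2/2}$, the variational formula for relative entropy gives $\mathbb E\|\mathbb E[\varepsilon\mid\mathcal Y_j]\|^2\le2I(4^j,0)$. By Cauchy–Schwarz,
$$\mathbb E\langle\varepsilon,v\rangle=\sum_j\mathbb E\big\langle\mathbb E[\varepsilon\mid\mathcal Y_j],v_j-v_{j-1}\big\rangle\le\Big(2\sum_j2^{-j}I(4^j,0)\Big)^{1/2}\Big(\sum_j2^jm(2^{j-1})\Big)^{1/2}.$$
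By (T5), $I(4^j,0)=\int_0^{2^j}s\,m(s)\,ds$, so $\sum_j2^{-j}I(4^j,0)\le2\mathcal A$. The last sum is at most $4\mathcal A$, because $m$ is nonincreasing. This proves the claim.

**Step 2: the second observation reduces the integral by at most $1/2$.** Let $\beta(u,t)\in[0,1]$ be the mmse of $f$ given the two observations. It is nonincreasing in each variable. Since $\varepsilon$ has finite support, $I$ is smooth on $(0,\infty)^2$ and $\alpha$ is continuous up to $t=0$.

Applying (T5) conditionally gives $\alpha=2\partial_uI$ and $\beta=2\partial_tI$. Hence $\partial_t\alpha=\partial_u\beta$, and
$$\alpha(s^2,0)-\alpha(s^2,s)=-\int_0^1s\,\partial_u\beta(s^2,\theta s)\,d\theta\le-\frac12\int_0^1\frac d{ds}\beta(s^2,\theta s)\,d\theta .$$
The inequality uses $\partial_t\beta\le0$. Integrating over $s$ gives $\mathcal A\le\frac12+\int_0^\infty\alpha(s^2,s)\,ds$. ∎

*Proof of Theorem 9.* By monotone convergence, it suffices to treat finitely many test functions. We can then replace each $K_i$ by a finite set of maximisers and work in $\mathbb R^p$. Normalise so that $\sum_iw_i^2=1$, where $w_i=w(K_i)$, and discard indices with $w_i=0$. Since $f=0$ is allowed and the signs are symmetric, dropping the absolute value costs at most a factor of $2$.

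Let $f=f(\varepsilon)$ maximise $\sum_i\varepsilon_ih_{K_i}(f)$ over the unit ball. Put $v_i=h_{K_i}(f)=\langle a_i,f\rangle$, where $a_i=a_i(\varepsilon)\in K_i$. We must show that $\mathbb E\langle\varepsilon,v\rangle\le C$.

Apply (T4) to $K_i$ to obtain vectors $z_{ij}$ with $\|z_{ij}\|^2\le r_{ij}^2:=C_0w_i^2/\log j$. Set
$$S=\sum_i\sum_{j\ge2}j^{-2}z_{ij}z_{ij}^\top,\qquad V=(v,S^{1/2}f).$$
Then $\operatorname{tr}S\le C$, and $\sum_iz_{ij}z_{ij}^\top\preceq j^2S$ for every $j$. We use coordinates in which $S$ is diagonal, with entries $\lambda_b$.

**Step 1: discretisation.** Let $\mathcal D$ be a finite set of consecutive integer powers of $2$. For $s\in\mathcal D$, observe
$$Y_s=(sV,\sqrt sf)+N_s ,$$
where the $N_s$ are independent standard Gaussian vectors. Let $\mathcal Y_s=\sigma(Y_{s'}:s'\le s)$. These observations are equivalent to a single observation as in Lemma 13, with $u\le4s^2$ and $t\le2s$. Hence
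$$\int_{2s}^{4s}\alpha(\sigma^2,\sigma)\,d\sigma\le2s\operatorname{mmse}(V\mid\mathcal Y_s).$$
By Lemma 13, it suffices to prove, uniformly in $\mathcal D$, that
$$\sum_{s\in\mathcal D}s\operatorname{mmse}(V\mid\mathcal Y_s)\le C. \tag{6}$$

**Step 2: the linear coordinates.** The mmse of $\sqrt{\lambda_b}f_b$ is at most $\min\{\lambda_b\mathbb Ef_b^2,s^{-2}\}$. Summing two geometric series, these coordinates contribute at most
$$4\sum_b(\lambda_b\mathbb Ef_b^2)^{1/2}\le4\sqrt{\operatorname{tr}S}\le C$$
to (6).

**Step 3: posterior samples.** For each $s$, use fresh auxiliary randomness to draw $\varepsilon_s'$ from the law of $\varepsilon$ given $\mathcal Y_s$. Let $f_s'$ and $V_s'$ be the corresponding vectors. Put
$$\Delta_s=f-f_s',\qquad N_s'=Y_s-(sV_s',\sqrt sf_s').$$

The vectors $(N_s')_{s\in\mathcal D}$ are independent standard Gaussians. Indeed, $((Y_{s'})_{s'\le s},\varepsilon_s')$ has the same law as $((Y_{s'})_{s'\le s},\varepsilon)$. So $N_s'$ is standard Gaussian and independent of the earlier observations. It is also independent of those observations together with the earlier auxiliary randomness, and these determine all earlier $N_{s'}'$.

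The pair $(f,f_s')$ is exchangeable, and $h_{K_i}(f)-h_{K_i}(f_s')\le\langle a_i,\Delta_s\rangle$. Therefore
$$\operatorname{mmse}(v_i\mid\mathcal Y_s)=\mathbb E\big(h_{K_i}(f)-h_{K_i}(f_s')\big)_+^2\le\mathbb E\langle a_i,\Delta_s\rangle^2 .$$
This is where convexity enters: the same vector $a_i$ serves at every scale. Since $a\mapsto\sum_ss\langle a,\Delta_s\rangle^2$ is convex, the coordinates of $v$ contribute to (6) at most
$$\sum_i\mathbb E\sup_{j\ge2}\sum_ss\langle z_{ij},\Delta_s\rangle^2. \tag{7}$$

For fixed $i,j,s$, split $z_{ij}=z^{\rm lo}+z^{\rm mid}+z^{\rm hi}$ according to whether a coordinate $b$ satisfies
$$s\lambda_b<j^{-4},\qquad j^{-4}\le s\lambda_b<1,\qquad\text{or}\qquad s\lambda_b\ge1 .$$

**Step 4: the low part.** Bound the supremum over $j$ by a sum. Using $\sum_iz_{ij}z_{ij}^\top\preceq j^2S$ and $\mathbb E\Delta_{s,b}^2\le4\mathbb Ef_b^2$, we obtain
$$\sum_{i,j,s}s\,\mathbb E\langle z^{\rm lo},\Delta_s\rangle^2\le4\sum_jj^2\sum_b\mathbb Ef_b^2\sum_{s:\,s\lambda_b<j^{-4}}s\lambda_b\le8\sum_jj^{-2}.$$

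**Step 5: the middle and high parts.** The last two blocks of $N_s'-N_s$ are $sS^{1/2}\Delta_s$ and $\sqrt s\Delta_s$. Hence
$$\sqrt s\langle z^{\rm mid}+z^{\rm hi},\Delta_s\rangle=\langle u_{ijs},N_s'-N_s\rangle,\qquad u_{ijs}=\big(0,\ (sS)^{-1/2}z^{\rm hi},\ z^{\rm mid}\big).$$
The vectors $u_{ijs}$ are deterministic. Each coordinate is in the middle range for at most $4\log_2j+1$ values of $s$, and $\sum_{s:\,s\lambda_b\ge1}(s\lambda_b)^{-1}\le2$. Thus
$$\|u_{ijs}\|^2\le r_{ij}^2,\qquad\sum_s\|u_{ijs}\|^2\le(4\log_2j+3)\,r_{ij}^2 .$$

Let $Q_{ij}=\sum_s\langle u_{ijs},N_s\rangle^2$. By independence across scales,
$$\mathbb E\exp\frac{Q_{ij}}{4r_{ij}^2}=\prod_s\Big(1-\frac{\|u_{ijs}\|^2}{2r_{ij}^2}\Big)^{-1/2}\le\exp\big(2\log_2j+\tfrac32\big)\le j^6 .$$
So $\mathbb P\big(Q_{ij}>4C_0w_i^2(6+y)\big)\le j^{-y}$. Summing over $j\ge2$ and integrating over $y\ge2$ gives $\mathbb E\sup_jQ_{ij}\le Cw_i^2$. By Step 3, the same bound holds with $N_s'$ in place of $N_s$.

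Steps 4 and 5 bound (7) by $C+C\sum_iw_i^2\le C$. Together with Step 2, this proves (6). ∎

### A.8 Proof of Theorem 8

For a finite $K'\subseteq K_{\nu_i}$ and $a_0\in K'$,
$$\mathbb E\max_{a\in K'}|\langle a,G_m\rangle|\le\|a_0\|+\mathbb E\max_{a,a'\in K'}\langle a-a',G_m\rangle\le1+\operatorname{GMI}(\nu_i).$$
Letting $m\to\infty$ gives $w(K_{\nu_i})\le1+\operatorname{GMI}(\nu_i)$. Since $\oint f\,d\nu_i=-h_{K_{\nu_i}}(-f)$, symmetrisation and Theorem 9 yield
$$\mathbb E\operatorname{IIPM}_{\mathcal F_k}(\hat\nu_n,\nu)\le\frac Cn\,\mathbb E\Big(\sum_i(1+\operatorname{GMI}(\nu_i))^2\Big)^{1/2}.$$
Jensen's inequality finishes the proof. ∎

### A.9 Proof of Corollary 10

Let $\phi(x)=k(x,\cdot)$. Since $\oint f\,d\nu^\star\le\sup f$, the set $K_\nu$ lies in the closed convex hull of $\phi(\mathcal X)$. So $\operatorname{GMI}(\nu)\le2w(\phi(\mathcal X))$.

For a ball of radius $R\ge2$, the set $\phi(\mathcal X)$ has $\eta$-covering number at most $(1+2R(2\Lambda/\eta^2)^{1/\alpha})^d$. Dudley's integral gives $w(\phi(\mathcal X))\le C_\kappa\sqrt{d\log R}$. Both upper bounds now follow from Theorem 8 and $\operatorname{IIPM}_{\mathcal F_k}\le2$.

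For the lower bounds, choose $r_0$ with $\kappa\le1/2$ on $[r_0,\infty)$. Any $r_0$-separated points $x_j$, together with $f_j=-\phi(x_j)$, form a breadth pattern with $\gamma=1/2$. The ball contains at least $(R/r_0)^d$ such points. Proposition 4 proves part 1 for $R\ge\max\{2,r_0^2\}$.

For part 2, use $N=\lfloor e^{W^2/8}\rfloor$ such points. Every set-valued observation within them has $\operatorname{GMI}\le2\sqrt{2\log N}\le W$, and $\log N\ge W^2/16$. The proof of Proposition 4 uses only these observations, so it gives the claim. ∎

### A.10 Proof of Remark 11

Take orthonormal vectors $e_0$ and $e_{l,\sigma}$, for $l\ge1$ and $\sigma\in\{-1,1\}^{2^l}$. Use the linear kernel on
$$\mathcal X=\{\theta e_0+2^{-l/2}e_{l,\sigma}:|\theta|\le2,\ l\ge1,\ \sigma\in\{-1,1\}^{2^l}\}.$$
A union bound gives $w(\mathcal X)\le C$. After rescaling the kernel, Theorem 8 gives the upper bound.

Let $n=2^L$. For $1\le l\le L$, split $\{1,\dots,n\}$ into $2^l$ equal blocks. A sequence $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_L)$ assigns a sign to each block at each level. Write $\sigma_l(i)$ for the sign of the block containing $i$, and define
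$$r_i(\boldsymbol\sigma)=\frac18\sum_l2^{-l/2}\sigma_l(i),\qquad B_{i,\boldsymbol\sigma}=\big\{(r_i(\boldsymbol\sigma)-2^{-l/2})e_0+2^{-l/2}e_{l,\sigma_l}:l\le L\big\}.$$
Let $\nu^{(i)}(A)=\max_{\boldsymbol\sigma}\mathbf 1[B_{i,\boldsymbol\sigma}\subseteq A]$ and $f_{\boldsymbol\sigma}=(e_0+\sum_le_{l,\sigma_l})/\sqrt{L+1}$.

If $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ first differ at level $l$, then $|r_i(\boldsymbol\sigma)-r_i(\boldsymbol\sigma')|\le2^{-l/2}$. It follows that
$$\oint f_{\boldsymbol\sigma}\,d\nu^{(i)}=\max_{\boldsymbol\sigma'}\min_{x\in B_{i,\boldsymbol\sigma'}}\langle f_{\boldsymbol\sigma},x\rangle=\frac{r_i(\boldsymbol\sigma)}{\sqrt{L+1}} .$$
Sample $n$ indices uniformly, with empirical measure $P_n$, and observe the corresponding capacities. Optimising the signs gives
$$R_n(\mathcal F_k,\mathcal V)\ge\frac1{8\sqrt{L+1}}\sum_l2^{-l/2}\sum_{\text{blocks }J\text{ at level }l}\mathbb E|P_n(J)-2^{-l}| .$$
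Each expectation is at least $c\sqrt{2^{-l}/n}$, by the second and fourth moments of the binomial distribution. The total is at least $c\sqrt{L/n}$. ∎
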